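# Controlled Noise Insertion Reveals the Whole Network to a Single Gossiping Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gossip algorithm of Hanzely et al. protects private values by inserting noise that is later withdrawn. We show that this noise discloses the network. Consider a node that follows the protocol and whose noise decays at least as slowly as that of every other node. From its own exchanges in one run, it almost surely determines the entire graph up to isomorphism. This holds for every connected graph, and needs no clock, identifiers or bound on the size of the network. The statement becomes false if either the noise or the asynchrony is removed.

## 1 Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $n\ge2$ nodes, where node $i$ has degree $d_i$ and holds a private value $c_i$. Randomized gossip [2] computes the mean of these values by repeatedly averaging across a random edge. Hanzely, Konečný, Loizou, Richtárik and Grishchenko [1] proposed that each node mask its messages with Gaussian noise, decaying at a rate of its own choice.

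The links of a network can be as sensitive as the values. A node knows the noise it has inserted, so it can treat that noise as a test signal and listen to what comes back. We ask: *how much of $\mathcal G$ does a node learn from the echo of its own privacy noise?*

### 1.1 Related Work on Learning a Network from One Node

The noise in [1] adapts synchronous schemes such as that of Mo and Murray [3]. Attacks on gossip usually target the values and take the graph as known; see [4].

Probing by noise is classical in system identification. Shahrampour and Preciado [5] use it to reconstruct consensus networks, with measurements throughout the network. Methods that use few nodes recover spectral information [6, 7], or recover the weights of a known graph under a combinatorial condition [8]. In synchronous consensus, one node cannot in general identify the graph (Section 4).

The closest question is that of Benjamini, Kozma, Lovász, Romik and Tardos [9]. They show that the returns of a random walk to a node determine part of the spectrum but not the graph, and they ask what the interchange process reveals at one node. We answer the corresponding question for pairwise averaging, and make no claim about the interchange process itself. Reconstruction from colours seen along a walk [10] uses observations from the whole graph.

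### 1.2 Main Contributions

We prove that one node can recover every connected graph, with no genericity assumption (Theorem 2). With the decay rates recommended in [1], every node of maximum degree can do so. Any other node can do so after a small change to its own rate.

The core of the proof is that the law of the echo is a complete invariant of rooted graphs (Theorem 5). This rests on a new isomorphism criterion (Theorem 6) for a variant of the friends-and-strangers graphs of Defant and Kravitz [11].

Our result is about identifiability. It assumes exact real arithmetic, as the protocol does, and gives no bound on the number of iterations needed. We leave open what a node learns when some other node's noise decays more slowly than its own.

## 2 Technical Preliminaries

**The protocol of [1].** Node $i$ has parameters $\sigma_i\ge0$ and $\phi_i\in[0,1)$. It starts with value $x_i=c_i$ and counter $t_i=0$. Put $u_i^r=\phi_i^rv_i^r$ for independent $v_i^r\sim N(0,\sigma_i^2)$, and $u_i^{-1}=0$.

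Each iteration selects a uniformly random edge. Each endpoint $i$ sends $x_i+u_i^{t_i}-u_i^{t_i-1}$. Both endpoints adopt the mean of the two messages and increment their counters.

We use the variables $z_i=x_i-u_i^{t_i-1}$. Write $u_i=u_i^{t_i}$ for the fresh noise. Then node $i$ sends $z_i+u_i$, and an exchange on $\{i,j\}$ is

$$z_i\leftarrow\frac{z_i+z_j}{2}+\frac{u_j-u_i}{2},\qquad z_j\leftarrow\frac{z_i+z_j}{2}+\frac{u_i-u_j}{2}.\tag{1}$$

**The view of a node.** Fix a node $o$ and let $d=d_o$. Its *view* is the sequence $(u_o^k,y_k)_{k\ge0}$, where $y_k$ is the number it receives in its $k$-th exchange. The view contains neither the time of an exchange nor the name of the partner. The node also knows $d$, $\sigma_o$ and $\phi_o$.

**Rounds and echoes.** An edge is *hidden* if it does not contain $o$. A *round* is a finite sequence of hidden edges followed by one edge at $o$. The random schedule splits into i.i.d. rounds, and round $k$ produces $y_k$.

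**Definition 1.** Given $L$ rounds, run (1) from $z=0$. Set the noise of all other nodes to zero, and let the noise of $o$ be indeterminates $\xi_1,\dots,\xi_L$. The received messages form a vector $H\xi$, where $H$ is a rational $L\times L$ matrix called the *echo*. The *echo laws* $p_L$ of $(\mathcal G,o)$ are the distributions of $H$ for $L$ random rounds, $L\geq 1$.

## 3 Network Reconstruction via Inserted Noise

Call $o$ a *slowest* node if $\sigma_o,\phi_o>0$ and
$$\phi_o^{d_o}\ge\phi_i^{d_i}\quad\text{for all }i.$$
Node $i$ is activated at a rate proportional to $d_i$, so this says that no node's noise decays more slowly than that of $o$.

The following rule estimates the echo laws. It concentrates on windows in which the node's own noise happens to be large. It also uses earlier messages to cancel the unknown state of the network.

> **Algorithm 1: Reconstruction from one view**
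>
> **Input:** $d,\sigma_o,\phi_o$ and the view.
>
> **For** every $L\ge1$ and every rational $L\times L$ matrix $h$:
>
> 1. Set $s_k=\sigma_o\phi_o^k$, $U^k=s_k^{-1}(u_o^k,\dots,u_o^{k+L-1})$ and $Y^k=s_k^{-1}(y_k,\dots,y_{k+L-1})$. Let $\rho$ be the Gaussian density of $U^k$, which does not depend on $k$.
> 2. Let $\mathcal C_K^k\subset\mathbb R^L$ be the finite set of vectors all of whose coordinates have the form $s_k^{-1}\sum_{j=1}^{\min(K,k)}q_jy_{k-j}$. Here the $q_j$ are rationals with numerator and denominator at most $K$ in absolute value.
> 3. With $K,\Lambda,N$ ranging over the positive integers, set
> $$Z_k=\frac{\mathbb 1\{\|U^k\|_\infty\le\Lambda\}}{(2\Lambda)^L\rho(U^k)}\,\mathbb 1\{\operatorname{dist}_\infty(Y^k-hU^k,\mathcal C_K^k)\le K\},$$
> $$\hat p_L(h)=\limsup_{K\to\infty}\,\limsup_{\Lambda\to\infty}\,\limsup_{N\to\infty}\frac1N\sum_{k<N}Z_k .$$
>
> **Return** the connected rooted graph with root degree $d$ and echo laws $(\hat p_L)_{L\ge1}$. If there is none, return the star with centre $o$ and $d$ leaves.

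**Theorem 2.** *For every connected graph, all private values, all noise parameters and every slowest node $o$, Algorithm 1 almost surely returns $(\mathcal G,o)$ up to rooted isomorphism.*

Thus non-isomorphic rooted graphs give mutually singular views. The total variation distance between the laws of the first $k$ exchanges therefore tends to one.

**Corollary 3.** *Let all $\sigma_i$ and $\phi_i$ be positive. Then at least one node recovers the network. Moreover:*

1. *With a common $\phi$, every node of minimum degree recovers it. On a regular graph, every node does.*
2. *With the rates $\phi_i=\sqrt{1-\gamma/d_i}$ of [1], where $0<\gamma<d_{\min}$, every node of maximum degree recovers it. So does any node $o$ that changes its own rate to $e^{-\gamma/(2d_o)}$.*

The second item holds because $(1-\gamma/d)^d$ increases with $d$ and stays below $e^{-\gamma}$. Note that [1] suggests a larger $\phi_i$ for better protection. The same choice lets a node map the network.

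Theorem 2 follows from the next two statements.

**Proposition 4.** *If $o$ is slowest, then almost surely $\hat p_L\le p_L$ pointwise for all $L$. Equality holds almost surely if $\mathcal G$ is not a star with centre $o$.*

**Theorem 5.** *Two connected rooted graphs with the same root degree and the same echo laws are isomorphic as rooted graphs.*

Indeed, Theorem 5 makes the output well defined, and Proposition 4 makes it correct when $\mathcal G$ is not a star with centre $o$. For such a star, either the default is returned, or $\hat p_L$ is a probability law bounded by $p_L$ and hence equal to it.

The obstacle in Theorem 5 is that averaging erases identity. After a hidden exchange on $\{i,j\}$, interchanging $i$ and $j$ in the rest of the schedule leaves the echo unchanged. In effect, the observer can test whether two nodes are adjacent, but each successful test may swap them. The following criterion overcomes this.

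Let $F$ and $X$ be graphs with equally many vertices, and write $F_{ab},X_{xy}\in\{0,1\}$ for adjacency. Call the vertices of $F$ *tokens* and those of $X$ *positions*.

- A *placement* is a bijection $\pi$ from tokens to positions. It *mismatches* the pair $ab$ if $F_{ab}\ne X_{\pi a,\pi b}$.
- A *move* swaps the two tokens of a mismatched pair. Moves are reversible, so they divide the placements into *components*.
- A component $C$ is *unbalanced* if $\sum_{\pi\in C}\operatorname{sgn}\pi\ne0$, with signs taken relative to any fixed placement.
- Join two tokens if some placement in $C$ mismatches them. The resulting connected classes are the *blocks* of $C$.

The image $\pi(B)$ of a block $B$ is the same for all $\pi\in C$. An isomorphism is an unbalanced component by itself, and the converse statement is what we need.

**Theorem 6.** *If $C$ is unbalanced, there is an isomorphism $F\to X$ that maps each block $B$ of $C$ onto $\pi(B)$, for $\pi\in C$.*

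The proofs are in the Appendix.

## 4 Examples

**Noise without asynchrony.** Consider the synchronous update $x^{t+1}=(I-\frac1n\mathbf L)(x^t+w^t)$, where $\mathbf L$ is the Laplacian and $w_i^t=u_i^t-u_i^{t-1}$. In the spirit of [9, Example 2], let $o$ have a single neighbour $p$, and let $p$ be adjacent to all nodes. Put an arbitrary graph $X$ on the remaining $n-2$ nodes.

Edges of $X$ preserve the sum of the values on $X$. Hence this sum, $x_p$ and $x_o$ satisfy a recursion that does not involve $X$. For the same inputs and noise, all $2^{\binom{n-2}2}$ graphs give $o$ the same view. Under the protocol of [1] with a common $\phi$, the same node recovers $X$ up to isomorphism.

**Asynchrony without noise.** Set all $\sigma_i=0$. Compare the cycle $o,a,b,a'$ with the same cycle plus the chord $aa'$. In both graphs the schedule begins with $oa,\ ba',\ oa',\ ab$ with positive probability, after which consensus is exact. The two infinite views then coincide, so no rule identifies both graphs almost surely.

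## Appendix A: Proof of Proposition 4

Let $t_i(k)$ be the counter of node $i$ at the start of round $k$. Call round $k$ *quiet* if $\sigma_i\phi_i^{t_i(k)}\le s_k$ for all $i$.

**Lemma 7.** *Suppose $o$ is slowest and $\mathcal G$ is not a star with centre $o$. Almost surely, for every $\eta>0$, there are infinitely many $N$ such that all rounds in $[\eta N,N]$ are quiet.*

*Proof.* Nodes with $\phi_i=0$ eventually satisfy the required inequality. For the other nodes $i\ne o$, put
$$S_i(k)=t_i(k)\log\phi_i-k\log\phi_o .$$
These are the coordinates of a random walk with finite variance. Since $\mathbb E\,t_i(1)=d_i/d$, every coordinate has nonpositive drift. Coordinates with negative drift eventually satisfy the inequality too. Let $J$ be the set of coordinates with zero drift, and assume $J\neq\emptyset$.

The differences between possible values of $(t_i(1))_{i\ne o}$ include $e_i+e_j$ for each hidden edge $\{i,j\}$. They also include $e_i-e_j$ for any two neighbours $i,j$ of $o$. By assumption, some neighbour $j$ of $o$ lies on a hidden edge. Add the vectors $e_i-e_j$ over all nodes $i\ne o$ lying on no hidden edge, and add $n$ times the vector of each hidden edge. The result is strictly positive. Therefore the range of the step covariance of $(S_i)_{i\in J}$ contains a strictly negative vector.

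It follows that the limiting Brownian motion stays in the open negative orthant throughout $[\eta,1]$ with positive probability. Let $Q_N$ be the event that the required inequality holds for all $i\in J$ and $k\in[\eta N,N]$. Donsker's theorem gives $\liminf_N\mathbb P(Q_N)>0$. So $Q_N$ occurs infinitely often with positive probability, and then with probability one by the Hewitt–Savage law. It suffices to consider rational $\eta$. ∎

**The value of the estimator.** Fix $L$ and $h$. Let $H^k$ be the echo of rounds $k,\dots,k+L-1$, which we call *window $k$*. By linearity,
$$Y^k=H^kU^k+R^k .$$
Here $H^k$, $R^k$ and $\mathcal C_K^k$ are measurable with respect to the σ-field $\mathcal F_k$ generated by the whole schedule, all other nodes' noise, and $u_o^0,\dots,u_o^{k-1}$. The vector $U^k$ is independent of $\mathcal F_k$.

For fixed $K$ and $\Lambda$, the variables $Z_k$ are bounded and $\mathcal F_{k+L}$-measurable. The martingale strong law, applied to each residue class modulo $L$, lets us replace $Z_k$ by $\mathbb E[Z_k\mid\mathcal F_k]$ in the average. This conditional expectation is the probability that
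$$\operatorname{dist}_\infty\big((H^k-h)U+R^k,\ \mathcal C_K^k\big)\le K$$
for $U$ uniform on $[-\Lambda,\Lambda]^L$.

If $H^k=h$, this probability is the indicator of the event
$$E_K^k=\{\operatorname{dist}_\infty(R^k,\mathcal C_K^k)\le K\}.$$

If $H^k\ne h$, condition on all coordinates of $U$ except the one multiplying a largest entry of $H^k-h$. This bounds the probability by $\min\{1,\kappa/(\Lambda\|H^k-h\|_{\max})\}$, where $\kappa$ depends only on $K$ and $L$. The sequence $(H^k)$ is stationary and $L$-dependent, so the average contribution of these bounds converges to an expectation. That expectation vanishes as $\Lambda\to\infty$, by dominated convergence. Consequently
$$\hat p_L(h)=\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\#\{k<N:\ H^k=h\text{ and }E_K^k\text{ holds}\}\le p_L(h).$$

For equality, it suffices to prove
$$\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\#\{k<N:\ E_K^k\text{ holds}\}=1.\tag{2}$$

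**Cancelling the unknown state.** Divide the rounds into stretches of $M$ rounds. Within stretch $b$, write
$$y_j=\ell_j(z)+\varepsilon_j .$$
Here $z\in\mathbb R^n$ is the state at the start of the stretch, $\ell_j$ is a rational linear functional, and $\varepsilon_j$ is a linear combination of noise drawn during the stretch. All coefficients depend only on the schedule of the stretch.

Call $j$ a *pivot* if $\ell_j$ is not in the span of the earlier functionals of the stretch. There are at most $n$ pivots. So all but at most $(n+1)L$ of the windows starting in the stretch lie inside it and contain no pivot.

For such a window $k$ and each $j$ in it, we have $\ell_j=\sum_{bM\le i<k}q_{ji}\ell_i$ with rational $q_{ji}$ determined by the schedule of the stretch. The corresponding coordinate of $s_kR^k$ is then
$$\sum_iq_{ji}y_i+\Big(\varepsilon_j'-\sum_iq_{ji}\varepsilon_i\Big),$$
where $\varepsilon'_j$ is $\varepsilon_j$ with the terms $u_o^k,\dots,u_o^{k+L-1}$ removed.

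Generate the noise from two independent standard normals attached to each iteration. If round $bM$ is quiet, every noise term in the stretch is such a normal times a factor at most $s_{bM}\le\phi_o^{-M}s_k$. Hence there is a finite $K_b\geq M$, depending only on the schedule and normals of the stretch, with the following property: if round $bM$ is quiet and $K\ge K_b$, then $E_K^k$ holds for all the windows above.

The $K_b$ are i.i.d. By Lemma 7 and the strong law, the upper limit in (2) is at least
$$1-\eta-\frac{(n+1)L}M-\mathbb P(K_0>K).$$
Let $K\to\infty$, then $M\to\infty$ and $\eta\to0$. There are only countably many pairs $(L,h)$, so the proof is complete. ∎

## Appendix B: Proof of Theorem 6

A *module* of $F$ is a set of tokens that all have the same neighbours outside the set. Complementing both $F$ and $X$ changes neither the moves nor the modules.

**Lemma 8.** *Every block of a component $C$ is a module of $F$. Moreover, $C$ is a product of components for the pairs $(F[B],X[\pi B])$, one for each block $B$.*

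*Proof.* Pairs from different blocks are matched throughout $C$. Suppose $\pi\in C$ mismatches $ab$, and let $t$ lie outside their block. Comparing $\pi$ with the placement after the move gives $F_{at}=X_{\pi a,\pi t}=F_{bt}$. So blocks are modules.

Thus $F$ is constant between two blocks, and $X$ takes the same constant value between their images. No rearrangement inside blocks can create a mismatch between blocks. The moves in different blocks are therefore independent. ∎

Call $F$ *rich* if it has at least two vertices and both it and its complement are connected. We use the following consequence of the theorems of Gallai [12] and Seinsche [13]:

> The maximal proper modules of a rich graph partition its vertices. Some induced four-vertex path $P_4$ has its vertices in four different classes.

We call these classes *parts*. A *cross pair* is a pair of tokens from different parts.

**Lemma 9.** *If $F$ is rich, all placements that mismatch some cross pair lie in one component.*

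*Proof.* We use induction on the number of tokens.

*Triples.* Suppose three tokens span $i$ edges of $F$ and occupy positions spanning $j$ edges of $X$. If $(i,j)$ is one of $(2,0),(2,1),(1,2),(1,3)$, then moves within the triple connect all six arrangements. We call such a triple *free*.

By complementation it suffices to check $i=2$. If $j=0$, the swaps along the two edges of $F$ are always allowed. If $j=1$, consider the two arrangements with the middle token on the isolated position. They have opposite signs and allow all three swaps, so they connect all six arrangements.

*Four tokens.* Here $F$ is the path $1,2,3,4$, and every pair is a cross pair. Since $P_4$ is self-complementary, we may complement both graphs to reach one of three cases.

- *$X$ has maximum degree at most one.* The triples $\{1,2,3\}$ and $\{2,3,4\}$ are always free, so all placements are connected.
- *$X$ has an isolated position, and the other three span at least two edges.* One of those two triples contains the token on the isolated position, and that triple is free. Use it to put token 2 there. Then $\{1,3,4\}$ is free, so all placements are connected.
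- *$X=P_4$.* Fixing an end token on an inner position leaves a free triple. So does fixing an inner token on an end position. Every class of placements of the first kind meets every class of the second kind. Thus all placements with an end token on an inner position are connected. Any other placement that is not an isomorphism mismatches the pair $12$, and that move puts token 1 on an inner position.

*Choosing a token to remove.* Let $F$ have at least five tokens. Start from an induced $P_4$ that meets four parts. A proper subset containing it is not a module, so some outside token has both a neighbour and a non-neighbour in the subset. Adding that token preserves richness. Continue until all tokens are added, and let $t$ be the last one. Then $F'=F-t$ is rich, and $t$ has both a neighbour and a non-neighbour.

For a position $x$, let $\Omega_x$ consist of the placements with $\pi t=x$ that mismatch a cross pair of $F'$. By induction, each $\Omega_x$ lies in one component.

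*The sets $\Omega_x$ lie in the same component.* Given $x\ne x'$, choose a token $a$ with $F_{ta}\ne X_{xx'}$. Put $t$ on $x$ and $a$ on $x'$, and place the other tokens uniformly at random. Call this placement $\pi$, and let $\pi'$ be the result of the move on $ta$.

Fix an induced $P_4$ meeting four parts of $F'$, and choose three of its tokens other than $a$. Given the positions of all other tokens, at most one of their six arrangements matches all pairs of this $P_4$. This is because no nontrivial automorphism of $P_4$ fixes a vertex. Hence each of the events $\pi\notin\Omega_x$ and $\pi'\notin\Omega_{x'}$ has probability at most $1/6$. So some move joins $\Omega_x$ to $\Omega_{x'}$.

*Reaching some $\Omega_x$.* Let $C$ contain a placement that mismatches a cross pair of $F$. The block containing that pair is a module lying in no part, so $C$ has only one block. Suppose $C$ meets no $\Omega_x$, so that all cross pairs of $F'$ are matched throughout $C$. In the rest of the proof, parts are those of $F'$.

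If $a$ and $a'$ lie in distinct parts $M$ and $M'$, then
$$F_{ab}\ne F_{a'b}\quad\text{for some token $b$ of $F'$ outside }M\cup M'.\tag{3}$$
Otherwise $M\cup M'$ would be a proper module of $F'$, contradicting maximality.

Suppose $\pi\in C$ mismatches $ta$, with $a\in M$. The placement after this move matches all cross pairs of $F'$. Therefore $X_{\pi t,\pi b}=F_{ab}$ for all tokens $b$ of $F'$ outside $M$. By (3), $\pi$ cannot also mismatch $t$ with a token of another part. Hence
$$F_{tb}=F_{ab}\quad\text{for all tokens $b$ of $F'$ outside }M.$$
This identity does not involve $\pi$, so (3) shows that $M$ is the same for all such $\pi\in C$.

Every pair mismatched in $C$ therefore lies inside one part or inside $M\cup\{t\}$. So $C$ has several blocks, a contradiction. ∎

**Proof of Theorem 6.** We use induction on the number of tokens. The case of one token is trivial.

Suppose $C$ has several blocks. By Lemma 8, its signed sum is, up to sign, the product of the signed sums of its factors. Each factor is thus unbalanced, and induction gives $F[B]\cong X[\pi B]$ for every block. Adjacency between blocks is constant and matched, so these isomorphisms combine into the required one.

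Now suppose $C$ has one block. We must show that $F\cong X$.

Assume first that $F$ is rich and $F\not\cong X$. By the previous case, every component with several blocks has signed sum zero. A component with one block contains a placement that mismatches a cross pair, so by Lemma 9, $C$ is the only such component. The signed sum over all placements is zero. Hence $C$ has signed sum zero, a contradiction.

Otherwise, after complementing if necessary, the tokens split into nonempty sets $U_1,U_2$ with no edge of $F$ between them. Allow only moves within $U_1$ or within $U_2$. This splits $C$ into products of smaller components, and one of these products has nonzero signed sum. By induction, $F[U_i]\cong X[W_i]$ for some partition $W_1,W_2$ of the positions. Thus $X$ contains a spanning copy of $F$.

Finally, for each pair $ab$,
$$\sum_{\pi\in C}\operatorname{sgn}(\pi)\,(F_{ab}-X_{\pi a,\pi b})=0,$$
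because the move on $ab$ pairs off the nonzero terms. Sum over $ab$ and use that $C$ is unbalanced. This shows that $F$ and $X$ have equally many edges, so $F\cong X$. ∎

## Appendix C: Proof of Theorem 5

Let $(\mathcal G,o)$ and $(\mathcal G',o')$ have root degree $d$ and the same echo laws. We make each definition for $\mathcal G$ and use it for both graphs.

In the dynamics of Definition 1, an exchange of $o$ with a node $i$, using noise $\xi$, reads
$$y=z_i,\qquad z_i\leftarrow\tfrac12(z_o+y+\xi),\qquad z_o\leftarrow\tfrac12(z_o+y-\xi).\tag{4}$$
In particular, the echo determines $z_o$ at all times.

### C.1 Counting the shortest schedules

For $\mathbf k=(k_1,\dots,k_L)$, let $W(h,\mathbf k)$ count the sequences of $L$ rounds that have echo $h$ and exactly $k_r$ hidden edges in round $r$.

**Lemma 10.** *Suppose that, in both graphs, $W(h,\mathbf k')=0$ for all $\mathbf k'\ne\mathbf k$ with $\mathbf k'\le\mathbf k$ coordinatewise. Then $W(h,\mathbf k)$ is the same in both graphs.*

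*Proof.* Generate the schedule by independent rate-one Poisson clocks on the edges. The durations of the rounds are then independent exponentials of rate $d$. Let $m_0$ be the number of hidden edges. Given durations $\tau=(\tau_1,\dots,\tau_L)$, the probability of echo $h$ is
$$q_h(\tau)=d^{-L}e^{-m_0\sum_r\tau_r}\sum_{\mathbf k}W(h,\mathbf k)\prod_r\frac{\tau_r^{k_r}}{k_r!}.$$

Substituting $\xi=y-z_o$ in (4) leaves the state unchanged. So the echo of a schedule determines the echo of the schedule obtained by deleting any specified exchanges of $o$. The rule for computing it does not depend on the graph.

Given positive integers $j_1,\dots,j_L$, keep only the exchanges numbered $j_1,\ j_1+j_2,\ \dots$. The new rounds have independent Gamma durations with shapes $j_r$ and rate $d$. Hence the echo laws determine all the integrals
$$\int_{\mathbb R_+^L}q_h(\tau)\,e^{-d\sum_r\tau_r}\prod_r\tau_r^{j_r-1}\,\mathrm d\tau .$$
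Up to sign, these are all the derivatives at $(d,\dots,d)$ of the Laplace transform of the bounded continuous function $q_h$. They therefore determine $q_h$. Under the hypothesis, the Taylor coefficient of $\prod_r\tau_r^{k_r}$ in $q_h$ is $d^{-L}W(h,\mathbf k)/\prod_rk_r!$. ∎

### C.2 Schedules that can be recognized from their echo

A *configuration* consists of linearly independent linear forms $f_1,\dots,f_r$ in the indeterminates used so far, together with an injection $\pi$ from the *tokens* $1,\dots,r$ to $\mathcal V\setminus\{o\}$. We require $z_{\pi a}=f_a$. All remaining nodes other than $o$ hold zero and are called *empty*. Initially there are no tokens.

A *chain* is a sequence $(a_0,\dots,a_l)$ of distinct tokens, with $l\ge0$. We also allow $a_0$ to be a new token $r+1$, with $f_{r+1}=0$, placed on any empty node.

An *execution* of the chain is a round of the following form.

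1. Start at $p_0=\pi a_0$.
2. For $s=1,\dots,l$, activate $e_s=\{p_{s-1},\pi a_s\}$, which must be an edge, and let $p_s$ be either endpoint of $e_s$.
3. Activate $\{p_l,o\}$, which must be an edge.

Different choices give different rounds. Define $g_0=f_{a_0}$ and $g_s=(g_{s-1}+f_{a_s})/2$. In every execution, $o$ receives $g_l$.

After the execution, put token $a_{s-1}$ on the endpoint of $e_s$ other than $p_s$; that node holds $g_s$. Put $a_l$ on $p_l$, which holds $(z_o+g_l+\xi)/2$. The new forms are independent, because the $g_s$ are triangular in $f_{a_1},\dots,f_{a_l}$ and $\xi$ is a fresh indeterminate. We thus obtain a new configuration, whose forms depend neither on the graph nor on the execution.

**Lemma 11.** *A round in which $o$ receives $g_l$ has at least $l$ hidden edges. It has exactly $l$ if and only if it is an execution of the chain.*

*Proof.* The case $l=0$ is immediate, so let $l\ge1$. The received form is $\sum_i\mu_iz_i$, where $z$ is the state before the round. The probability vector $\mu$ is obtained by putting unit mass on the partner of $o$ and applying the hidden averagings in reverse order.

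By independence of the forms, $\mu$ gives mass $2^{-(l-s+1)}$ to $\pi a_s$ for $1\le s\le l$. The remaining mass $2^{-l}$ lies on $\pi a_0$, or on empty nodes if $a_0$ is new. So the support of $\mu$ has at least $l+1$ nodes. Each averaging enlarges the support by at most one, which proves the lower bound.

If there are exactly $l$ averagings, each splits an atom in half and adds one node to the support. An atom of mass $2^{-l}$ requires $l$ nested splits. So every split after the first acts on one of the two halves just created, and the other half is never touched again. The masses identify the nodes carrying the untouched halves as $\pi a_l,\pi a_{l-1},\dots,\pi a_2$. The last split is on the nodes of $a_0$ and $a_1$. In forward time, this is an execution. The converse was noted above. ∎

A *program* is a sequence of chains, starting from the configuration with no tokens. It determines an echo $h$ and a vector $\mathbf k$ of numbers of hidden edges, independently of the graph. By Lemma 11 and induction on the rounds, $W(h,\mathbf k)$ is its number of executions.

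The hypothesis of Lemma 10 also holds: apply Lemma 11 to the first round in which $\mathbf k'$ differs from $\mathbf k$. We conclude that
$$\text{every program has equally many executions in }\mathcal G\text{ and in }\mathcal G'.\tag{5}$$

Some program puts a token on every node of $\mathcal G-o$. To build it, repeatedly choose an empty node that has a path to $o$ through occupied nodes. Use the chain consisting of a new token followed by the tokens on that path. By (5), this program has an execution in $\mathcal G'$, so $\mathcal G'$ has at least $n$ nodes. By symmetry, it has exactly $n$.

### C.3 The algebra of adjacency tests

Let $\Omega$ and $\Omega'$ be the sets of bijections from the $n-1$ tokens to the non-root nodes of the two graphs. On $\mathbb R^{\Omega\sqcup\Omega'}$ define the following operators:

- $S_{ab}$ swaps the tokens $a$ and $b$;
- $X_{ab}$ multiplies by the indicator that $\pi a$ and $\pi b$ are adjacent;
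- $O_a$ multiplies by the indicator that $\pi a$ is adjacent to the root;
- $T_{ab}=X_{ab}(I+S_{ab})$.

The two choices of $p_s$ in an execution correspond to $I$ and $S_{a_{s-1}a_s}$. So a chain without a new token acts on vectors of execution counts by the *chain operator*
$$O_{a_l}T_{a_{l-1}a_l}\cdots T_{a_0a_1}.$$

Let $\mathcal A$ be the unital algebra generated by the chain operators. It is invariant under conjugation by token permutations. Hence the algebra $\mathcal B$ generated by $\mathcal A$ and the swaps is spanned by the products $PS$, where $P\in\mathcal A$ and $S$ is a token permutation.

**Lemma 12.** *For all $P\in\mathcal B$,*
$$\langle\mathbf 1_\Omega,P\mathbf 1_\Omega\rangle=\langle\mathbf 1_{\Omega'},P\mathbf 1_{\Omega'}\rangle .$$

*Proof.* Let $\beta\in\mathbb R^\Omega$ and $\beta'\in\mathbb R^{\Omega'}$ count the executions of the program above according to their final placement. By (5),
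$$\langle\mathbf 1_\Omega,P\beta\rangle=\langle\mathbf 1_{\Omega'},P\beta'\rangle\qquad(P\in\mathcal A).$$
In particular, $\|\beta\|_1=\|\beta'\|_1>0$. Replace $P$ by $S^{-1}PS$ and sum over all token permutations $S$. Since $\sum_SS\beta=\|\beta\|_1\mathbf 1_\Omega$, and likewise for $\beta'$, the claim follows for $\mathcal A$. It extends to $\mathcal B$ because permutations fix $\mathbf 1_\Omega$ and $\mathbf 1_{\Omega'}$. ∎

**Lemma 13.** *Every $O_a$ and every $T_{ab}$ belongs to $\mathcal A$.*

*Proof.* The operator $O_a$ is that of the chain $(a)$. Let $\Pi_a^l$ multiply by the indicator that $\pi a$ is at distance $l$ from the root, and define $\Pi_a^{\ge l}$ similarly. Let $\Gamma_a^l$ be the sum of the operators of all chains that start with $a$ and have $l$ tokens.

Suppose $\pi a$ is at distance at least $l$. An execution of such a chain must move closer to the root at every step. It therefore follows a shortest path and leaves all tokens in place. Thus $\Gamma_a^l\Pi_a^{\ge l}$ is diagonal, and its entry at $\pi$ is positive exactly when the distance equals $l$.

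Both $\Pi_a^l$ and the pseudoinverse $D_a^l$ of this diagonal operator are polynomials in it. Since $\Pi_a^{\ge l}=I-\sum_{j<l}\Pi_a^j$, induction on $l$ puts all these operators in $\mathcal A$.

Now sum the operators of all chains that start with $b,a$ and have $l+1$ tokens. The sum is $\widetilde\Gamma\,T_{ab}$, where $\widetilde\Gamma$ is the part of $\Gamma_a^l$ that avoids token $b$. The projection $Q=\Pi_a^{\ge l}\Pi_b^{\ge l}$ commutes with $T_{ab}$. Also $\widetilde\Gamma Q=\Gamma_a^lQ$, because a shortest path from distance $l$ visits no other node at distance at least $l$. Therefore
$$\Pi_a^l\Pi_b^{\ge l}T_{ab}=D_a^l\,(\widetilde\Gamma\,T_{ab})\,Q\in\mathcal A .$$
Multiplying by $\Pi_b^j$ and using the symmetry between $a$ and $b$ gives $\Pi_a^l\Pi_b^jT_{ab}\in\mathcal A$ for all $l$ and $j$. Summing gives $T_{ab}\in\mathcal A$. ∎

### C.4 Extracting an isomorphism

Fix $\pi_0\in\Omega$. Let $F$ be the graph on the tokens obtained by pulling back $\mathcal G-o$ through $\pi_0$. Let $\chi_a\in\{0,1\}$ indicate whether $\pi_0a$ is adjacent to $o$. Define
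$$\Theta=\sum_{a<b}(X_{ab}-F_{ab}I)^2(I+S_{ab})+\sum_a(O_a-\chi_aI)^2 .$$

Each term of the first sum equals $T_{ab}$ or $I+S_{ab}-T_{ab}$. So $\Theta\in\mathcal B$ by Lemma 13. All terms are symmetric and positive semidefinite. The orthogonal projection $P_0$ onto $\ker\Theta$ is a polynomial in $\Theta$, and thus also lies in $\mathcal B$.

The point mass at $\pi_0$ lies in $\ker\Theta$, so $\|P_0\mathbf 1_\Omega\|^2\ge1$. By Lemma 12, the function $f=P_0\mathbf 1_{\Omega'}$ satisfies
$$\sum_{\pi\in\Omega'}f(\pi)=\|P_0\mathbf 1_\Omega\|^2\ge1 .$$

Every term of $\Theta$ annihilates $f$. With $X=\mathcal G'-o'$, this has two consequences:

- $f$ changes sign under every move for the pair $(F,X)$. Thus $f\cdot\operatorname{sgn}$ is constant on each component.
- $f(\pi)=0$ unless $\pi$ maps exactly the tokens with $\chi_a=1$ to the neighbours of $o'$.

Since $f$ has nonzero sum, there is an unbalanced component $C$ on which $f$ never vanishes. Every placement in $C$ respects $\chi$ in the sense of the second item. So moves in $C$ only swap tokens with equal $\chi$, and $\chi$ is constant on each block.

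Theorem 6 now gives an isomorphism $F\to\mathcal G'-o'$ that maps each block onto its image under $C$. It therefore maps exactly the tokens with $\chi_a=1$ to the neighbours of $o'$. Composing it with $\pi_0^{-1}$ and sending $o$ to $o'$ gives an isomorphism $(\mathcal G,o)\to(\mathcal G',o')$. ∎
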